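# A SHORT PROOF OF EXPONENTIAL HITTING TIMES FOR GRADIENT DESCENT WITH STOCHASTIC ROUNDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit gradient descent with stochastic rounding on a fixed-point grid, for a quadratic objective with a fixed spectrum and a Haar-random eigenbasis. Kim and Park (2026) showed that the Hamming distance to the minimizer quickly grows to the order of the dimension $d$ and stays there for $e^{\Omega(d)}$ iterations. We give a short, elementary proof of their full theorem. By pairing up coordinates, we treat sparse and dense errors with one estimate, which rests only on the fact that a Gaussian vector has few tiny entries. The proof needs no nets, Gaussian concentration, Bernstein inequalities, or volume computations. Separately, we recover their refined dependence on the grid range and remove that dependence from the hitting-time bound.

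## 1 INTRODUCTION

Gradient descent (GD) minimizes a well-conditioned quadratic at a geometric rate, whatever the eigenvectors of the Hessian are. In low-precision training, however, each iterate must be returned to a grid, often by stochastic rounding (SR) (Gupta et al., 2015). Li et al. (2017) and Li and De Sa (2019) bound the resulting error from above. Kim and Park (2026, Theorem 1) prove a lower bound: for most eigenbases, rounding errors multiply, and reaching the minimizer takes exponentially long even when it is a grid point.

Their proof, the only one we know, bounds the expected Hamming distance after one step by treating sparse and dense errors separately. For a sparse error, it obtains an $\ell_1$ estimate from a Bernstein inequality for Gaussian quadratic forms and from Gaussian concentration (their Lemmas 21, 28 and 29). It makes this estimate uniform by nets and an entropy bound (Lemma 30), and converts it into rounding probabilities by a truncation inequality (Lemma 15). Dense errors need another inequality (Lemma 14). A case analysis then controls the trajectory (Lemma 16).

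For minimizers off the grid, the same authors use a second argument, which is the closest to ours (their Lemma 43 and Theorem 10). It projects away the current error and takes a union bound over the whole grid. However, the projection mixes coordinates. That argument therefore needs the marginal densities of the sphere and the volume of a projected cube, which it bounds through the zonotope and Cauchy–Binet formulas.

### 1.1 CONTRIBUTIONS

We first prove the theorem of Kim and Park with its hypotheses and conclusions unchanged (Theorem 1).

- We show that one GD step spreads any fixed error over a quarter of the coordinates (Proposition 2). The new step is to test the update against vectors that are orthogonal to the error and supported on *disjoint pairs of coordinates*. Each large inner product then exhibits a large coordinate directly.
- All estimates on the random eigenbasis come from one elementary lemma (Lemma 5), applied twice.

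We then examine the dependence on the grid range $M$, which Theorem 1 leaves unspecified.

- We recover the logarithmic dependence in their Appendix F, and improve its hitting-time bound from $e^{\Omega(d/\log M)}$ to $e^{\Omega(d)}$ uniformly in $M$ (Proposition 4).

From Kim and Park we keep the Bernoulli description of one step, the use of rotations fixing the error, and the summation over the first failed step. Lemma 5 is a standard property of the sphere, of the kind called no-gaps delocalization by Rudelson and Vershynin (2016). Beating an exponential factor with a small-ball bound is familiar from the volume-ratio proof of Kashin's theorem (see Ball, 1997).

## 2 PRELIMINARIES

### 2.1 NOTATION

We write $\|z\|_0$ for the number of nonzero coordinates of $z$. The variance of a list $x_1,\dots,x_d$ is $\min_\theta d^{-1}\sum_i(x_i-\theta)^2$. Throughout, $U$ is Haar distributed on the orthogonal group $\mathcal O(d)$. A random vector $y$ is *invariant* if $Qy$ has the law of $y$ for every fixed orthogonal $Q$. Time indices are integers.

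### 2.2 GRADIENT DESCENT WITH STOCHASTIC ROUNDING

**Grid and rounding.** For $M\in\mathbb N$ and $\Delta>0$, let $\mathcal W\triangleq\{j\Delta:j\in\mathbb Z,\ |j|\le M\}^d$. Let $\mathcal W^\circ$ consist of the grid points with no coordinate equal to $\pm M\Delta$. The map $\mathrm{SR}$ clips each coordinate to $[-M\Delta,M\Delta]$ and then rounds it down or up to the grid, with mean equal to the clipped value. All roundings use independent randomness.

**SR-GD.** Let $f(w)\triangleq\frac12(w-w^\star)^\top A(w-w^\star)$ with $A\succ0$ and $w^\star\in\mathcal W^\circ$, so that $w^\star$ is the only minimizer. For a fixed $S\in(0,1)$, the iteration is
$$
w^{(t+1)}\triangleq\mathrm{SR}\big(w^\star+J(w^{(t)}-w^\star)\big),\qquad J\triangleq I-\frac{S}{\lambda_{\max}(A)}A .
$$
The error, the Hamming distance, and the hitting time are
$$
z^{(t)}\triangleq(w^{(t)}-w^\star)/\Delta,\qquad h^{(t)}\triangleq\|z^{(t)}\|_0,\qquad \tau\triangleq\inf\{t\ge0:h^{(t)}=0\}.
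$$
Given $A$, the errors form a Markov chain on the set $\mathcal Z\triangleq(\mathcal W-w^\star)/\Delta\subset\mathbb Z^d$, which has $(2M+1)^d$ points.

**One step.** Fix $A$ and suppose $z^{(t)}=z$. Both $w_i^\star-\Delta$ and $w_i^\star+\Delta$ are grid values. If $|(Jz)_i|<1$, coordinate $i$ is therefore not clipped, and $z_i^{(t+1)}\ne0$ with probability $|(Jz)_i|$. Otherwise $z_i^{(t+1)}\neq0$ surely. Hence, given the past, $h^{(t+1)}$ is a sum of independent Bernoulli variables with total mean
$$
\bar h(z)\triangleq\sum_{i=1}^d\min\{1,|(Jz)_i|\}.\tag{1}
$$

## 3 SR-GD WITH A RANDOM EIGENBASIS

We first state the theorem and the two propositions behind it (Section 3.1), and then turn to the grid range (Section 3.2).

### 3.1 EXPONENTIAL HITTING TIMES

**Theorem 1** (Kim and Park, 2026)**.** *Given $M$, $S$, $0<a<b$ and $v>0$, there are $\rho\in(0,1)$, $c>0$ and $d_0\in\mathbb N$, depending on nothing else, with the following property. Let $d\ge d_0$ and $A=U\Lambda U^\top$, where $\Lambda$ is a deterministic diagonal matrix whose diagonal entries lie in $[a,b]$ and have variance at least $v^2$. Fix any $w^\star\in\mathcal W^\circ$ and $w^{(0)}\in\mathcal W\setminus\{w^\star\}$. Then, with probability at least $1-e^{-c\sqrt d}$ over $U$ and rounding,*
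$$
h^{(t+1)}\ge\min\Big\{\rho d,\ 2\sqrt{\rho d\,h^{(t)}}\Big\}\qquad\text{for all }0\le t<e^{\rho d},
$$
*and consequently $\tau>e^{\rho d}$.*

**Proof sketch of Theorem 1.** By Eq. (1), we want $Jz$ to have many coordinates that are not too small. The following proposition gives this for every fixed $z$, regardless of its support.

**Proposition 2.** *For all $\sigma\in(0,1/2]$ and $p\in(0,1)$, there is $\gamma\in(0,1)$ with the following property. Let $d\ge4$ and $B=UDU^\top$, where $D$ is a deterministic diagonal matrix whose diagonal entries lie in $[0,1]$ and have variance at least $\sigma^2$. For each fixed $z\in\mathbb R^d$, with probability at least $1-2p^{d-1}$,*
$$
|(Bz)_i|\ge\gamma\|z\|_2/\sqrt d\qquad\text{for at least }d/4\text{ indices }i .
$$

Since $p$ is arbitrary, we can afford a union bound over all of $\mathcal Z$. It gives $\bar h(z)\ge\frac\gamma4\sqrt{d\|z\|_0}$ at every state. The next proposition, a version of Lemma 16 of Kim and Park with looser constants, turns this into a bound on the trajectory.

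**Proposition 3.** *Fix $A$, $z^{(0)}\ne0$ and a real $k\ge1$, and let $\phi(h)\triangleq\sqrt{k\min\{h,k\}}$. Suppose that $\bar h(z)\ge8\phi(\|z\|_0)$ at every state $z$ that the chain can visit. Then, with probability at least $1-3e^{-\sqrt k}$,*
$$
h^{(t+1)}\ge2\phi(h^{(t)})\qquad\text{for all }0\le t<e^k .
$$

Appendix A contains the complete proofs of both propositions and of Theorem 1.

### 3.2 DEPENDENCE ON THE GRID RANGE

The union bound over $\mathcal Z$ makes $\rho$ polynomially small in $M$, with an exponent depending on $S,b,v$. By an additional argument, Kim and Park (2026, Proposition 48(i)) obtain $\rho$ of order $1/\log(8M)$. Part (ii) below recovers this refinement, and part (i) shows that the hitting-time bound need not depend on $M$ at all. The proof is in Appendix B and is not needed for Theorem 1.

**Proposition 4.** *In the setting of Theorem 1, there is $C>0$, depending only on $S,a,b,v$, such that for every $M$:*

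*(i) $\Pr(\tau>e^{d/C})\ge1-e^{-\sqrt d/C}$ whenever $d\ge C$;*

*(ii) Theorem 1 holds with $\max\{\rho^{-1},c^{-2},d_0\}\le C\log(8M)$.*

## REFERENCES

Keith Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, MSRI Publications 31, 1997.

Suyog Gupta, Ankur Agrawal, Kailash Gopalakrishnan, and Pritish Narayanan. Deep learning with limited numerical precision. In *ICML*, 2015.

Namjun Kim and Sejun Park. On gradient descent with stochastic rounding on fixed-point grids for quadratic objectives. *arXiv:2612.06845*, 2026. Appendix results are numbered as in the conference submission of the same title.

Hao Li, Soham De, Zheng Xu, Christoph Studer, Hanan Samet, and Tom Goldstein. Training quantized nets: A deeper understanding. In *NeurIPS*, 2017.

Zheng Li and Christopher De Sa. Dimension-free bounds for low-precision training. In *NeurIPS*, 2019.

Mark Rudelson and Roman Vershynin. No-gaps delocalization for general random matrices. *Geometric and Functional Analysis*, 26, 2016. arXiv:1506.04012.

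## A EXPONENTIAL HITTING TIMES

### A.1 INVARIANT VECTORS ARE FLAT

Call $y\in\mathbb R^n$ *$(\alpha,\varepsilon)$-flat* if $|y_i|\ge\varepsilon\|y\|_2/\sqrt n$ for all but at most $\alpha n$ indices $i$.

**Lemma 5.** *For all $\alpha,p\in(0,1)$, there is $\varepsilon\in(0,1)$ such that, for every $n\ge1$, every invariant random vector in $\mathbb R^n$ is $(\alpha,\varepsilon)$-flat with probability at least $1-p^n$.*

*Proof.* An invariant vector has the law of a random scalar multiple of $g\sim\mathcal N(0,I_n)$. Scalar multiples of flat vectors are flat, so it suffices to treat $g$.

If $g$ is not flat, then either $\|g\|_2^2>n/\varepsilon$, or more than $\alpha n$ coordinates satisfy $|g_i|<\sqrt\varepsilon$. We have $\mathbb E e^{g_i^2/4}=\sqrt2$ and $\Pr(|g_i|<\sqrt\varepsilon)\le\sqrt\varepsilon$. Markov's inequality and a union bound over sets of coordinates therefore give
$$
\Pr(g\text{ is not flat})\le\big(\sqrt2\,e^{-1/(4\varepsilon)}\big)^n+\big(2\varepsilon^{\alpha/2}\big)^n .
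$$
Choose $\varepsilon$ so that both bases are at most $p/2$. □

### A.2 PROOF OF PROPOSITION 2

We may assume $\|z\|_2=1$. Set $\alpha\triangleq\sigma^2/2\le1/8$, and take $\varepsilon$ from Lemma 5.

For each $j\le\lfloor d/2\rfloor$, choose a unit vector $u_j$ that is supported on $\{2j-1,2j\}$ and orthogonal to $z$. This is possible because orthogonality is one linear condition on a plane. The supports are disjoint, so these vectors extend to a deterministic orthonormal basis $u_1,\dots,u_{d-1}$ of $z^\perp$. Define
$$
q\triangleq U^\top z\in\mathbb R^d,\qquad y\triangleq\big(\langle u_j,Bz\rangle\big)_{j=1}^{d-1}\in\mathbb R^{d-1}.
$$
The unit vector $q$ is invariant. So is $y$: if an orthogonal $Q$ fixes $z$, then $QBz=(QBQ^\top)z$ has the law of $Bz$, and such $Q$ realize every orthogonal map of $z^\perp$. By Lemma 5 and a union bound, both $q$ and $y$ are $(\alpha,\varepsilon)$-flat with probability at least $1-2p^{d-1}$. We work on this event.

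Flatness of $q$ bounds the length of $y$ from below. With $\theta\triangleq\langle z,Bz\rangle\in[0,1]$,
$$
\|y\|_2^2=\|Bz-\theta z\|_2^2=\sum_i(D_{ii}-\theta)^2q_i^2\ \ge\ \frac{\varepsilon^2}{d}\Big(\sum_i(D_{ii}-\theta)^2-\alpha d\Big)\ \ge\ \frac{\varepsilon^2\sigma^2}{2}.
$$
The first inequality discards at most $\alpha d$ indices, each with $(D_{ii}-\theta)^2\le1$. The second uses the variance assumption.

Flatness of $y$ now gives $|y_j|\ge\varepsilon^2\sigma/\sqrt{2d}$ for at least $\lfloor d/2\rfloor-d/8\ge d/4$ of the indices $j\le\lfloor d/2\rfloor$. For each such $j$, the choice of $u_j$ implies
$$
\max\big\{|(Bz)_{2j-1}|,\ |(Bz)_{2j}|\big\}\ge\frac{|y_j|}{\sqrt2}\ge\frac{\varepsilon^2\sigma}{2\sqrt d}.
$$
The pairs are disjoint, so the claim holds with $\gamma\triangleq\varepsilon^2\sigma/2$. □

### A.3 PROOF OF PROPOSITION 3

A Bernoulli variable $X$ of mean $m$ satisfies $\mathbb Ee^{-X}=1-(1-e^{-1})m\le e^{-m/2}$. By Eq. (1) and Markov's inequality,
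$$
\Pr\big(h^{(t+1)}<2\phi(h^{(t)})\ \big|\ z^{(0)},\dots,z^{(t)}\big)\le e^{2\phi(h^{(t)})-\bar h(z^{(t)})/2}\le e^{-2\phi(h^{(t)})}.\tag{2}
$$
Let $T$ be the first $t$ with $h^{(t+1)}<2\phi(h^{(t)})$. The function $\phi$ is nondecreasing and satisfies $\phi(h)\ge h$ on $[0,k]$. By induction, $h^{(t)}\ge\min\{2^t,k\}$ on $\{T\ge t\}$. Hence Eq. (2) bounds $\Pr(T=t)$ by $e^{-2\sqrt k}$ for every $t$, and by $e^{-2k}$ for $t\ge k$. Summing, and using $k+1\le2e^{\sqrt k}$, we obtain
$$
\Pr(T<e^k)\le(k+1)e^{-2\sqrt k}+e^ke^{-2k}\le3e^{-\sqrt k}.\qquad\square
$$

### A.4 PROOF OF THEOREM 1

We have $J=UDU^\top$ with the deterministic matrix $D=I-S\Lambda/\lambda_{\max}(\Lambda)$. Its diagonal entries lie in $[0,1]$ and have variance at least $\sigma^2$, where $\sigma\triangleq\min\{1/2,Sv/b\}$. Let $N\triangleq2M+1$, take $\gamma$ from Proposition 2 with $p=1/(2N)$, and set $\rho\triangleq(\gamma/32)^2$.

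Except with probability $N^d\cdot2p^{d-1}=4N2^{-d}$, the conclusion of Proposition 2 holds for $B=J$ and all $z\in\mathcal Z$ simultaneously. Integer vectors satisfy $\|z\|_2\ge\sqrt{\|z\|_0}$, and $\gamma\sqrt{\|z\|_0/d}\le1$. On this event, Eq. (1) therefore gives
$$
\bar h(z)\ge\frac d4\cdot\gamma\sqrt{\|z\|_0/d}=8\sqrt{\rho d\,\|z\|_0}\qquad\text{for all }z\in\mathcal Z.\tag{3}
$$
Condition on such a $U$, and for $d\ge1/\rho$ apply Proposition 3 with $k=\rho d$. Since $2\phi(h)=\min\{2k,2\sqrt{kh}\}$, its conclusion implies the required recurrence. The total failure probability is at most
$$
4N2^{-d}+3e^{-\sqrt{\rho d}},
$$
which is at most $e^{-c\sqrt d}$ for $c\triangleq\sqrt\rho/2$ and all $d\ge d_0(N,\rho)$. Finally, the recurrence keeps $h^{(t)}$ positive for all $t\le\lceil e^{\rho d}\rceil$, so $\tau>e^{\rho d}$. □

## B DEPENDENCE ON THE GRID RANGE

In this appendix, constants depend only on $S,a,b,v$. Put
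$$
\delta\triangleq Sa/b,\qquad R\triangleq\max\{2/\delta,\ 2/(1-S)\},\qquad\mathcal B\triangleq\{z\in\mathbb Z^d:\|z\|_2\le R\sqrt d\}.
$$
The spectrum of $J$ lies in $[1-S,1-\delta]$. In particular,
$$
\|Jz\|_2>2\sqrt d\qquad\text{for all }z\in\mathbb Z^d\setminus\mathcal B.\tag{4}
$$

### B.1 PROOF OF PART (i) OF PROPOSITION 4

We take the union bound over $\mathcal B$ instead of $\mathcal Z$. Kim and Park use a ball of the same scale in their extension to non-quadratic objectives.

Every $z\in\mathcal B$ has $\|z\|_1\le Rd$, so
$$
|\mathcal B|\le\sum_{z\in\mathbb Z^d}2^{Rd-\|z\|_1}=N_0^d,\qquad N_0\triangleq3\cdot2^R .
$$
The derivation of Eq. (3), with $N_0$ in place of $N$, gives a constant $\rho_0>0$ such that, except with probability $4N_02^{-d}$,
$$
\bar h(z)\ge8\sqrt{\rho_0d\,\|z\|_0}\qquad\text{for all }z\in\mathcal B.\tag{5}
$$
Clipping moves no coordinate away from $w^\star$, and rounding moves each coordinate by less than $\Delta$. Thus
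$$
\|z^{(t+1)}\|_2\le(1-\delta)\|z^{(t)}\|_2+\sqrt d\le(1-\delta/2)\max\{\|z^{(t)}\|_2,\ R\sqrt d\},
$$
so the chain enters $\mathcal B$ and never leaves it.

For $z\notin\mathcal B$, Eq. (4) gives $|(Jz)_i|>1$ for some $i$, so the next state is nonzero. Hence the first state in $\mathcal B$ is nonzero. Condition on a $U$ satisfying Eq. (5), and apply Proposition 3 from that state with $k=\rho_0d$, using the strong Markov property. For $d\ge1/\rho_0$, this gives
$$
\Pr(\tau\le e^{\rho_0d})\le4N_02^{-d}+3e^{-\sqrt{\rho_0d}},
$$
which proves (i) for a large enough $C$. □

### B.2 PROOF OF PART (ii) OF PROPOSITION 4

It remains to bound $\bar h$ outside $\mathcal B$. As in Lemma 51 of Kim and Park, we show that $J^{-1}$ maps sparse vectors far from the lattice. In place of their estimate on spherical caps, we use Archimedes' theorem: a coordinate of a uniform point on the sphere of radius $r$ in $\mathbb R^3$ is uniform on $[-r,r]$.

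**Constants.** The map $x\mapsto1/x$ does not decrease distances on $(0,1]$. Hence the eigenvalues of $(1-S)J^{-1}$, which lie in $[0,1]$, have variance at least $(1-S)^2\sigma^2$, with $\sigma$ as in Appendix A.4. Let $\gamma_1$ be the constant of Proposition 2 for this variance and $p=1/30$. Set
$$
\beta\triangleq\frac{\gamma_1}{3\cdot60^{48}},\qquad\rho\triangleq\frac{\min\{\rho_0,\ (1-S)^2\beta^2/192\}}{\log(8M)},\qquad s\triangleq8\rho d .
$$
For $d\ge20$, these choices give $s\le(1-S)^2\beta^2d/48$, $s+2\le d/8$, and $(4M)^s\le e^d$.

**Counting sparse vectors.** Let
$$
\mathcal X\triangleq\{x\in\mathbb Z^d:\|x\|_0\le s,\ \sqrt d\le\|x\|_2\le2M\sqrt d\}.
$$
Define $\omega(0)\triangleq1$ and $\omega(n)\triangleq e^{-|n|/(2M)}/(4M)$ for $n\ne0$, so that $\sum_{n\in\mathbb Z}\omega(n)\le2$. Each $x\in\mathcal X$ has $\|x\|_1\le2Md$, and hence $\prod_i\omega(x_i)\ge e^{-d}(4M)^{-s}\ge e^{-2d}$. Therefore $|\mathcal X|\le(2e^2)^d\le15^d$.

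**Distance to the lattice.** Fix $x\in\mathcal X$ and let $y\triangleq J^{-1}x$. Group the coordinates outside the support of $x$ into disjoint triples, leaving out at most two. Let $r_j$ be the Euclidean norm of $y$ on triple $j$. By Proposition 2, except with probability $60\cdot30^{-d}$, at least $d/4$ coordinates of $y$ have absolute value at least $\gamma_1$. In that case, at least $(d/4-s-2)/3\ge d/24$ triples have $r_j\ge\gamma_1$.

Rotating the triples separately fixes $x$ and so preserves the law of $y$. Given all the $r_j$, the triples are thus independent and uniform on their spheres. If $r_j\ge\gamma_1$, Archimedes' theorem shows that the first coordinate of triple $j$ is within $\beta$ of an integer with conditional probability at most
$$
\frac{2\beta(2r_j+1)}{2r_j}\le\frac{3\beta}{\gamma_1}=60^{-48}.
$$
The probability that this happens for at least $d/48$ such triples is at most $2^d60^{-d}=30^{-d}$. By a union bound over $\mathcal X$, except with probability $61\cdot2^{-d}$,
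$$
\operatorname{dist}(J^{-1}x,\mathbb Z^d)^2\ge\beta^2d/48\ge s/(1-S)^2\qquad\text{for all }x\in\mathcal X.\tag{6}
$$

**Conclusion.** Assume Eqs. (5) and (6), and suppose that some $z\in\mathcal Z\setminus\mathcal B$ has $\bar h(z)<s$. Round each coordinate of $Jz$ toward zero to obtain $x\in\mathbb Z^d$. By Eq. (1), both $\|x\|_0$ and $\|x-Jz\|_2^2$ are at most $\bar h(z)<s$. Also $\|x\|_2\le\|z\|_2\le2M\sqrt d$, and $\|x\|_2\ge\sqrt d$ by Eq. (4). Thus $x\in\mathcal X$ and $\|J^{-1}x-z\|_2^2<s/(1-S)^2$, contradicting Eq. (6).

Hence $\bar h\ge8\rho d$ on $\mathcal Z\setminus\mathcal B$. Together with Eq. (5), this verifies the hypothesis of Proposition 3 at every state, with $k=\rho d$. The total failure probability is at most
$$
(4N_0+61)2^{-d}+3e^{-\sqrt{\rho d}}\le(4N_0+64)e^{-\sqrt{\rho d}}.
$$
This is at most $e^{-\sqrt{\rho d}/2}$ once $\rho d$ exceeds a constant. Taking $c=\sqrt\rho/2$ and $d_0=O(1/\rho)$ proves (ii). □
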